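# Bound constrained quadratic programming with nearly √n face solves

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized algorithm is given for minimizing a strictly convex quadratic of $n$ variables on a box. It accesses the Hessian only through face solves: linear systems with a principal submatrix and an arbitrary right-hand side, together with the resulting gradient. For every fixed $\gamma>0$, it finds the minimizer to accuracy $\varepsilon$, with probability at least $9/10$, using at most $n^{1/2+\gamma}L^C$ face solves on at most $L^C$ different faces. Here $L$ is logarithmic in $n$, $1/\varepsilon$, the condition number and the size of the data, and $C$ depends only on $\gamma$. When these quantities are polynomially bounded, this matches the number of diagonally shifted systems used by interior-point methods, up to an arbitrarily small power of $n$. Only face solves are counted, and intermediate points need not be feasible.

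**Keywords:** box constraints, active set methods, multipoint secant methods, conjugate gradients, randomized algorithms, oracle complexity.

## 1 Introduction

This paper concerns the problem

$$\text{Minimize } f(x)=\tfrac12x^TAx+c^Tx\quad\text{subject to } x\in\Omega=\{x\in\mathbb R^n\mid \ell\le x\le u\},\tag{1}$$

where $A$ is symmetric and positive definite. It arises directly in applications and as a subproblem of Newton-type and augmented Lagrangian methods.

Active set methods work on one face of the box at a time. If $F$ is the set of free variables, their linear algebra consists of products with $A$ and systems with the submatrix $A_{FF}$. We take the following operation as the unit of cost. Given $F$ and $y\in\mathbb R^n$, a *face solve* returns $x$ and $Ax$, where

$$(Ax)_i=y_i\quad(i\in F),\qquad x_i=y_i\quad(i\notin F).$$

This is an unconstrained quadratic minimization in the free variables. For $F=\emptyset$ it is a product with $A$.

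Burdakov, Martínez and Pilotta [4] advocate active set methods because they make unconstrained techniques available for constrained problems. They combine the approach with multipoint secant models and conjugate gradients (CG), and their experiments favor staying long on each face. This raises a quantitative question: how many unconstrained subproblems does it take to handle $n$ pairs of bounds?

The standard analyses give finite termination [7, 15], or a linear rate that deteriorates with the condition number [5]. One can always recover $A$ from $n$ products. With products alone, order $n$ of them are necessary at polynomial conditioning and accuracy, even for randomized methods [3]. Interior-point methods need only $O(\sqrt n\log(1/\varepsilon))$ iterations from a suitable starting point [12], but they solve systems with $A+D$ for general positive diagonal matrices $D$. A face solve provides only the extreme values $D_i\in\{0,\infty\}$. We know of no published bound on face solves that is sublinear in $n$ and polylogarithmic in the conditioning.

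We prove that **$n^{1/2+\gamma}L^{C(\gamma)}$ face solves, on $L^{C(\gamma)}$ faces, suffice for a randomized algorithm** (Theorem 2.1). The logarithmic factor $L$ is defined in Section 2. No nondegeneracy or sparsity is assumed. The algorithm also solves convex programs and monotone variational inequalities built from stored data. These are assumed to be solved exactly, and their cost is not counted.

The proof has three parts.

First, if the pivoted matrix of a face has a factorization with short columns, about $\sqrt n$ multipoint secant iterations on that face halve a barrier parameter. The alternative "make progress or improve a low-rank model" is taken from Karmarkar, O'Carroll and Sidford [9, 10], as is the dyadic control of changing entropy metrics. They solve matrix games with bounded entries in $\tilde O(\varepsilon^{-2/3})$ products, which is $n^{2/3}$ at the accuracy $1/n$ needed here. We combine their idea with a level method [11] and use the factorization to reach $\sqrt n$.

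Second, a suitable face exists for every scaling and is found by a random walk of $D$. The walk is a form of stochastic localization [6], which was applied to determinantal distributions in [1]. Related ideas are the expected-inverse identity for determinantal sampling [14] and basis preconditioning of interior-point systems [13].

Third, the walk itself needs systems with $A+D$. A recursion of bounded depth supplies them by face solves.

Section 2 states the main algorithm and proves its complexity from two properties of its sub-algorithms. Section 3 treats the iterations within a face, Section 4 the choice of the face, and Section 5 the implementation of that choice. Section 6 concludes.

## 2 Main algorithmic model and its complexity

We assume that $c,\ell,u$, an accuracy $\varepsilon\in(0,1]$ and a number $\Lambda$ are known, with

$$I\preceq A\preceq\Lambda I,\qquad 0<u_i-\ell_i\le\Lambda,\qquad \|\nabla f(x)\|_\infty\le\Lambda\ \text{ on }\Omega.\tag{2}$$

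The first inequality is a normalization. Put $L=2+\log(n\Lambda/\varepsilon)$, and let $x^*$ solve (1). Operations on vectors are componentwise, and $1$ also denotes the vector of ones. We write $\|a\|_M=(a^TMa)^{1/2}$, and $\|\cdot\|_*$ for the sum of the singular values. A *scaling* is a positive diagonal matrix.

We identify a face with its free set $F$. For a pair $(x,s)$ with $s=Ax$, put $(y_i,v_i)=(s_i,x_i)$ on $F$ and $(y_i,v_i)=(x_i,s_i)$ elsewhere. The matrix $N$ with $v=Ny$ is the *tableau* of $A$ on $F$. It is *monotone*, meaning that $y^TNy=x^TAx\ge0$.

Let $N(F,D)$ be the tableau of $D^{-1/2}AD^{-1/2}$. Let $I_F$ be the coordinate projector and $\Gamma=I_F-I_{F^c}$. Then

$$N(F,D)=D^{\Gamma/2}N(F,I)D^{\Gamma/2},\tag{3}$$

where $D^{\Gamma/2}$ has entries $D_i^{1/2}$ on $F$ and $D_i^{-1/2}$ elsewhere.

Let $K_F$ be $A_{FF}^{-1}$ padded with zeros, and let $Z=I_F-AI_{F^c}$. Since $x=I_{F^c}y+K_FZy$ and $\Gamma v=Z^Tx$,

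$$\Gamma N(F,I)=Z^TK_FZ-I_{F^c}AI_{F^c}.\tag{4}$$

Thus $N^T=\Gamma N\Gamma$, and a product with $N(F,D)$ or its transpose costs one face solve. By (2), each of the four blocks of $N(F,I)$ has norm at most $\Lambda$, so $\|N(F,I)\|\le2\Lambda$.

We say that a vector $b\ge1$ *dominates* a square matrix $G$ if there is $M\succeq0$ such that

$$M_{ii}\le b_i\ \text{ for all }i,\qquad |a^TGd|\le\|a\|_M\|d\|_M\ \text{ for all }a,d.$$

The algorithm never needs to know $M$.

Fix $\nu\in(0,1)$ and put $\Theta=n^{\nu/2}$. Constants in $L^{O(1)}$ may depend on $\nu$, whereas the constant in $O(\sqrt\nu)$ is absolute. We assume $n\ge L^{C_0}$ for a large $C_0(\nu)$; in particular, $n$ is large. Otherwise, we recover $A$ with fewer than $L^{C_0}$ products.

The main algorithm calls two sub-algorithms with the following properties.

**P1.** Given a scaling with $|\log D_i|=O(L^2)$, the *face selection* returns a face $F$ and a vector $b$. It uses $n^{1/2+O(\sqrt\nu)}L^{O(1)}$ face solves on $L^{O(1)}$ faces. For any $z\ge0$ fixed beforehand, which need not be known, with probability at least $1-L^{O(1)}/\Theta$,

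$$b\text{ dominates }N(F,D),\qquad\langle b,z\rangle\le\Theta L^4\|z\|_1.$$

**P2.** Let $b$ dominate a monotone $m\times m$ matrix $G$, where $m\ge2$, and suppose that

$$U=\{y\ge0\mid\langle b,1+y\rangle\le Bm\}$$

is nonempty. Let $\Phi(y)=Gy+g(y)$, where $g$ is known, continuous and monotone on $U$. Given $b$ and $B$, the *secant sub-algorithm* uses $O(B\sqrt m\log^3(Bm))$ products with $G$ and $G^T$. It returns points $y^t\in U$ and convex weights $\tau_t$ such that

$$\sum_t\tau_t\langle\Phi(y^t),y^t-w\rangle\le m/4\quad\text{for all }w\in U.\tag{5}$$

We next express the optimality conditions in this form. Index the $m=2n$ bounds by $j$. Bound $j$ belongs to variable $i(j)$ and has sign $\sigma_j$, equal to $1$ for a lower bound and $-1$ for an upper bound. Its slack is $r_j$ and its multiplier is $\lambda_j$. Consider the affine set of pairs $(r,\lambda)$, where $r$ is the slack vector of some $x\in\mathbb R^n$ and

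$$[\nabla f(x)]_i=\sum_{j:\,i(j)=i}\sigma_j\lambda_j.$$

It contains the optimal pair, for which $r^*,\lambda^*\ge0$ and $r^*\lambda^*=0$.

The algorithm maintains positive vectors $p,q\in\mathbb R^m$ with $p_jq_j=\mu$. Define

$$D_i=\max_{j:\,i(j)=i}q_j/p_j,\qquad\kappa_j=\big(q_j/(p_jD_{i(j)})\big)^{1/2}\le1.\tag{6}$$

For each variable, call one bound attaining the maximum *near* and the other *far*. For the difference of two points of the affine set, put $X=D^{1/2}\Delta x/\sqrt\mu$ and $S=D^{-1/2}A\Delta x/\sqrt\mu$. Then

$$\Delta r_j/p_j=\sigma_j\kappa_jX_{i(j)},\qquad S_i=\sum_{j:\,i(j)=i}\sigma_j\kappa_j\,\Delta\lambda_j/q_j.$$

Given $F$, set $(y_j,v_j)=(r_j/p_j,\lambda_j/q_j)$ if $j$ is the near bound of a variable outside $F$. For all other bounds, set $(y_j,v_j)=(\lambda_j/q_j,r_j/p_j)$. The preceding relations show that the affine set is

$$v=Gy+h,\qquad G=E^TN(F,D)E+J.\tag{7}$$

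Column $j$ of $E$ is $\sigma_j\kappa_je_{i(j)}$, except that it is zero for the far bound of a variable outside $F$. The only nonzero entries of $J$ are $J_{jj'}=-J_{j'j}=\kappa_{j'}$, where $j,j'$ are the near and far bounds of such a variable.

Consequently $G$ is monotone. Computing $h$, or a product with $G$ or $G^T$, costs one face solve. If $b$ dominates $N(F,D)$ through $M$, then the vector $(b_{i(j)}+1)_j$ dominates $G$ through $E^TME+I$, because $\|J\|\le1$.

**Algorithm 2.1.** Start with $p_j=q_j=\Lambda$ and $\mu=\Lambda^2$.

**Step 1.** If $12\Lambda n^{3/2}\sqrt\mu\le\varepsilon$, go to Step 4. Otherwise, compute $D$ by (6) and obtain $F,b$ from the face selection.

**Step 2.** Call the secant sub-algorithm for the matrix in (7), with weights $b_{i(j)}+1$, with $B=6\Theta L^4$, and with

$$g(y)=h-\frac1{2(y+1/8)}.$$

Put $\bar y=1/8+\sum_t\tau_ty^t$.

**Step 3.** For each $j$, multiply by $\bar y_j$ the scale, $p_j$ or $q_j$, that appears in the definition of $y_j$. Divide the other scale by $2\bar y_j$. Halve $\mu$ and go to Step 1.

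**Step 4.** Fix each variable that has a bound with $q_j\ge p_j$ at one such bound. Minimize $f$ over the remaining variables by one face solve, and return the projection of the result on $\Omega$.

If $U$ is empty or a sub-algorithm exceeds its stated budget, the algorithm stops and returns $\ell$.

**Theorem 2.1.** *For every $\gamma>0$ there are $\nu$ and $C$, depending only on $\gamma$, with the following property. Under assumption (2), Algorithm 2.1 returns $x\in\Omega$ with $\|x-x^*\|\le\varepsilon$ with probability at least $9/10$. It makes at most $n^{1/2+\gamma}L^C$ face solves, on at most $L^C$ different faces.*

**Proof.** Properties P1 and P2 are proved in Theorems 5.1 and 3.1. We show that the algorithm maintains

$$\langle q,r^*\rangle+\langle p,\lambda^*\rangle\le2m\mu.\tag{8}$$

This holds initially by (2). Assume it holds at Step 1, and let $(y^*,v^*)$ represent the optimal pair in (7). Then $\|y^*\|_1+\|v^*\|_1\le2m$. The vector

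$$z_i=\sum_{j:\,i(j)=i}(1+r_j^*/p_j+\lambda_j^*/q_j)$$

is determined before the face is selected, and $\|z\|_1\le3m$. If P1 succeeds for this $z$, then $y^*\in U$ in Step 2.

By monotonicity and complementarity, $\langle Gy+h,y-y^*\rangle\ge\langle v^*,y\rangle$. Hence, for $y\ge0$,

$$\langle\Phi(y),y-y^*\rangle\ge\langle v^*,y\rangle+\Big\langle y^*,\frac1{2(y+1/8)}\Big\rangle-\frac m2.$$

The right side is convex in $y$. Taking $w=y^*$ in (5) therefore gives

$$\langle v^*,\bar y\rangle+\Big\langle y^*,\frac1{2\bar y}\Big\rangle\le\frac m4+\frac m2+\frac{\|v^*\|_1}8\le m.$$

Multiplied by $\mu$, this is (8) for the updated $p,q,\mu$.

There are $O(L)$ iterations. Since $1/8\le\bar y_j\le Bm$, all scalings satisfy $|\log D_i|=O(L^2)$. The total failure probability is $L^{O(1)}/\Theta\le1/10$ when $C_0$ is large.

At Step 4, (8) gives $r_j^*\le2m\sqrt\mu$ if $q_j\ge p_j$, and $\lambda_j^*\le2m\sqrt\mu$ otherwise. Each prescribed value in the last face solve therefore differs by at most $4n\sqrt\mu$ from the value that would produce $x^*$. The error is at most

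$$(1+2\Lambda)\,4n^{3/2}\sqrt\mu\le\varepsilon,$$

and projection does not increase it.

The total cost is $n^{1/2+O(\sqrt\nu)}L^{O(1)}$ face solves on $L^{O(1)}$ faces. It remains to choose $\nu$ small enough. ∎

## 3 Multipoint secant iterations within a given face

We use the notation of P2. Define

$$\omega(y)=\sum_ib_i\big[(1+y_i)\log(1+y_i)-y_i\big],\qquad\alpha=\sqrt m/24.$$

On $U$ we have $0\le\omega\le\bar\omega:=Bm\log(Bm)$. The algorithm cuts $U$ until nothing remains, and uses the minimizer of $\omega$ on the remaining set as the center of a trust region.

A step is split as $z'+z''$. The first part is small in a weighted Euclidean norm and is treated by a secant model. The second part is small in a weighted $\ell_1$ norm and allows individual coordinates to grow by large factors.

The columns of $S_t$ are the stored directions, for which $GS_t$ and $G^TS_t$ are known. With $G_0=(G+G^T)/2$, put

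$$Q_t=G_0S_t(S_t^TG_0S_t)^\dagger S_t^TG_0.$$

This matrix is known, $Q_tS_t=G_0S_t$, and $0\preceq Q_t\preceq G_0\preceq M$.

**Algorithm 3.1.** Start with $U_0=U$, $\hat y^0=0$ and no stored directions. Iteration $t$ is as follows.

**Step 1.** Compute $G\hat y^t$. Put $Y^t=\max_{k\le t}(1+\hat y^k)$ and $W_t=\operatorname{diag}(b/Y^t)$. Let $\Pi_t$ be the $W_t$-orthogonal projector with kernel $\operatorname{range}S_t$. For $z=(z',z'')$ define

$$y(z)=\hat y^t+z'+z'',\qquad R_tz=\Pi_tz'+z'',$$

$$\mathcal B_t=\{z\mid\|z'\|_{W_t}^2\le9\alpha,\ \langle b,|z''|\rangle\le3\alpha,\ y(z)\in U\}.$$

**Step 2.** Define the model $\Psi_t$ by

$$\langle\Psi_t(z),d\rangle=\langle\Phi(y(z)),d'+d''\rangle-\langle(G-Q_t)R_tz,R_td\rangle.\tag{9}$$

Find $z\in\mathcal B_t$ such that $\langle\Psi_t(z),z-d\rangle\le0$ for all $d\in\mathcal B_t$. Put $y^t=y(z)$ and compute $\Phi(y^t)$.

**Step 3.** Put $U_{t+1}=\{w\in U_t\mid\langle\Phi(y^t),y^t-w\rangle\ge m/4\}$. If this set is empty, stop. Otherwise, let $\hat y^{t+1}$ minimize $\omega$ on it.

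**Step 4.** If $\omega(\hat y^{t+1})-\omega(\hat y^t)\le\alpha$, call the iteration *short*. In that case, write $\hat y^{t+1}-\hat y^t=d'+d''$, where $d'$ contains the coordinates with $1+\hat y_i^{t+1}\le4(1+\hat y_i^t)$ and $d''$ contains the others. Store $\Pi_tz'$ and $\Pi_td'$ with their products by $G$ and $G^T$.

The model uses only stored information. Indeed, $k(z)=(I-\Pi_t)z'$ lies in the range of $S_t$, and

$$\langle G(z'+z''),d'+d''\rangle-\langle GR_tz,R_td\rangle=\langle Gk(z),d'+d''\rangle+\langle R_tz,G^Tk(d)\rangle.$$

On the first component, the model has the block form (25) of [4]: it is exact on the stored subspace from both sides, and $Q_t$ fills the unknown block.

Since $(G_0-Q_t)S_t=0$, the quadratic form of the model, apart from the term $g$, is $\|z'+z''\|_{Q_t}^2$. Thus $\Psi_t$ is monotone. Step 2 is solvable because every continuous variational inequality on a nonempty compact convex set has a solution [8].

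**Theorem 3.1.** *Algorithm 3.1 has property P2.*

**Proof.** When the algorithm stops, $\min_t\langle\Phi(y^t),y^t-w\rangle<m/4$ for every $w\in U$. The minimax theorem gives weights satisfying (5), which are found by linear programming. Each iteration uses at most six products, so it suffices to count iterations. Apart from the last one, at most $\bar\omega/\alpha$ are not short.

Put $a^t=\sqrt{1+\hat y^t}$. For $k\ge t$ we have $\hat y^k\in U_t$, so $\langle\nabla\omega(\hat y^t),\hat y^k-\hat y^t\rangle\ge0$. Together with the scalar inequality $s\log(s/s')-s+s'\ge(\sqrt s-\sqrt{s'})^2$, this gives

$$\sum_ib_i(a_i^k-a_i^t)^2\le\omega(\hat y^k)-\omega(\hat y^t).\tag{10}$$

*A short iteration finds a large direction.* On the coordinates of $d'$ we have $a_i^{t+1}\le2a_i^t$, so

$$(d_i')^2\le9Y_i^t(a_i^{t+1}-a_i^t)^2.$$

On the other coordinates, $|d_i''|\le3(a_i^{t+1}-a_i^t)^2$. By (10), $d\in\mathcal B_t$. Steps 2 and 3 now give

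$$m/4\le\langle\Phi(y^t),y^t-\hat y^{t+1}\rangle\le\langle(G-Q_t)R_tz,R_t(z-d)\rangle\le2\|R_tz\|_M\|R_t(z-d)\|_M.$$

Moreover, $\|z''\|_M\le\sum_i\sqrt{b_i}\,|z_i''|\le3\alpha$, and likewise for $d''$. If $\eta$ is the larger of $\|\Pi_tz'\|_M$ and $\|\Pi_td'\|_M$, then $m/4\le4(\eta+3\alpha)^2$. Hence $\eta\ge\sqrt m/8=3\alpha$.

Both stored vectors have squared $W_t$-norm at most $9\alpha$. Normalizing the one that attains $\eta$ gives a vector $s^t$ with

$$\|s^t\|_{W_t}=1,\qquad\|s^t\|_M^2\ge\alpha,$$

which is $W_t$-orthogonal to all earlier stored directions.

*There are few such directions.* The matrices $W_t$ decrease with $t$. By induction and Pythagoras' theorem,

$$\Big\|\sum_t\xi_ts^t\Big\|_W^2\le\sum_t\xi_t^2$$

for all scalars $\xi_t$, where $W=\operatorname{diag}(b/Y)$ is the metric at the last short iteration. Thus the matrix with columns $W^{1/2}s^t$ has norm at most one. If there are $k$ short iterations, then

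$$k\alpha\le\sum_t\|s^t\|_M^2\le\operatorname{tr}(W^{-1}M)\le\|Y\|_1.\tag{11}$$

The vectors $s^t$ are linearly independent, so $k\le m$. The total number of iterations is therefore less than $2^J$ for some $J=O(\log(Bm))$.

Every difference $a^t-a^0$ is a sum of increments over dyadic intervals, with at most one interval of each length. Since $a^0=1$,

$$\sqrt{Y_i}\le1+\sum_{l<J}\Big(\sum_j\big(a_i^{(j+1)2^l}-a_i^{j2^l}\big)^2\Big)^{1/2},$$

where only existing indices are included. For each $l$, the vector on the right has Euclidean norm at most $\sqrt{\bar\omega}$, by (10). Hence $\|Y\|_1\le(\sqrt m+J\sqrt{\bar\omega})^2$, and (11) gives $k=O(B\sqrt m\log^3(Bm))$. ∎

## 4 Random choice of the face

For a scaling $D$, put

$$K=(A+D)^{-1},\qquad P=P(D)=D^{1/2}KD^{1/2}.$$

Then $0\prec P\prec I$. Define $\pi_i(F,D)=P_{ii}$ for $i\in F$ and $\pi_i(F,D)=1-P_{ii}$ otherwise, and let

$$\psi(F,D)=\sum_i\sqrt{\pi_i(F,D)},\qquad\varphi(D)=\sum_i\sqrt{P_{ii}(1-P_{ii})}\le\psi(F,D).$$

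As motivation, $\pi_i$ is the probability that $F$ disagrees at $i$ with a face $H$ drawn with weight $\det A_{HH}/\det D_{HH}$. The proofs do not use this interpretation.

For the scaled matrix $D^{-1/2}AD^{-1/2}$, the vector $w=x+s=y+v$ satisfies $x=Pw$. Hence, with $N=N(F,D)$,

$$V:=N(I+N)^{-1}=I_FP+I_{F^c}(I-P),\qquad V_{ii}=\pi_i(F,D).\tag{12}$$

**Lemma 4.1.** *If $\psi(F,D)\le1/2$, then $\|N(F,D)\|\le1$.*

**Proof.** Since $\langle y,v\rangle\ge0$, we have $\|Vw\|^2\le\langle w,Vw\rangle$. Summing over the coordinate vectors gives $\|V\|^2\le\sum_i\pi_i\le1/4$. Now use $N=V(I-V)^{-1}$. ∎

The next algorithm moves the scaling until this lemma applies. Let $\delta=\delta_0/\log n$ for a small absolute constant $\delta_0$, and put

$$T=\lceil20\delta^{-2}\log n\rceil,\qquad T_1=18\nu\delta^{-2}\log n.$$

For scalings $D_t$, write $P_t=P(D_t)$ and

$$\beta_{t,i}=\frac{D_{0,i}}{D_{t,i}}\|P_te_i\|^2+\frac{D_{t,i}}{D_{0,i}}\|(I-P_t)e_i\|^2.$$

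**Algorithm 4.1.** Given $D_0$, perform the following steps for $t=0,\dots,T$.

**Step 1.** Compute estimates $\hat p_i\in[0,1]$ and $\hat\beta_{t,i}$ such that

$$|\hat p_i-(P_t)_{ii}|\le\delta,\qquad\beta_{t,i}\le\hat\beta_{t,i}\le16\beta_{t,i}+2.\tag{13}$$

Put $H_t=\{i\mid\hat p_i<1/2\}$.

**Step 2.** If $t<T$, draw fresh independent uniform signs $\xi_i$ and put

$$D_{t+1}=D_t(I+\theta),\qquad\theta=\operatorname{diag}(\delta\xi_i+\delta^2\hat p_i).$$

At the end, return $F=H_{T-1}$ and $b_i=4+4\sum_{t=0}^T\hat\beta_{t,i}$.

**Theorem 4.1.** *Suppose that (13) holds at every step, and fix $z\ge0$. With probability at least $1-3/\Theta$, the following statements hold.*

*(a) $\psi(H_{t-1},D_t)\le2\Theta e^{-\delta^2t/9}\varphi(D_0)$ for $1\le t\le T$.*

*(b) $|\log(D_{t,i}/D_{0,i})|\le100\sqrt\nu\log n$ for all $i$ and all $t\le T_1$.*

*(c) The vector $b$ dominates $N(F,D_0)$, and $\langle b,z\rangle\le\Theta L^4\|z\|_1$.*

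**Proof.** Assumption (2) is not needed here, so we rescale to $D_0=I$. Consider one step, marking new quantities by $+$ and conditioning on everything before the signs are drawn. The Woodbury formula gives

$$K^+=K-KD^{1/2}CD^{1/2}K,\qquad C=\theta(I+P\theta)^{-1}.\tag{14}$$

With $\Xi=\operatorname{diag}(\xi)$, we have in operator norm

$$C=\delta\Xi+\delta^2\big(\operatorname{diag}(\hat p)-\Xi P\Xi\big)+O(\delta^3).$$

The expectation of $\Xi P\Xi$ is the diagonal part of $P$. Hence $\|C\|=O(\delta)$ and $\|\mathbb EC\|=O(\delta^3)$.

Fix $i$ and consider

$$k=K_{ii}=P_{ii}/D_i,\qquad k'=(A-AKA)_{ii}=D_i(1-P_{ii}).$$

We have

$$D^{1/2}Ke_i=D_i^{-1/2}Pe_i,\qquad D^{1/2}KAe_i=D_i^{1/2}(I-P)e_i.\tag{15}$$

Thus $k^+=k(1+\eta)$ and $(k')^+=k'(1+\zeta)$, where

$$\eta=-a^TCa,\quad\zeta=d^TCd,\qquad a=\frac{Pe_i}{\sqrt{P_{ii}}},\quad d=\frac{(I-P)e_i}{\sqrt{1-P_{ii}}}.$$

Both $a$ and $d$ have norm at most one. So $\eta$ and $\zeta$ are $O(\delta)$, and their expectations are $O(\delta^3)$. Since $a_i^2+d_i^2=1$,

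$$\mathbb E(\zeta-\eta)^2=\delta^2\sum_l(a_l^2+d_l^2)^2+O(\delta^3)\ge\delta^2-O(\delta^3).$$

Now $kk'=P_{ii}(1-P_{ii})$, and

$$\sqrt{(1+\eta)(1+\zeta)}=1+\frac{\eta+\zeta}2-\frac{(\zeta-\eta)^2}8+O(\delta^3).$$

For small $\delta_0$ it follows that $\mathbb E\varphi(D^+)\le e^{-\delta^2/9}\varphi(D)$. By the maximal inequality for nonnegative supermartingales,

$$\varphi(D_t)\le\Theta e^{-\delta^2t/9}\varphi(D_0)\quad\text{for all }t,$$

except with probability $1/\Theta$. Each $P_{ii}$ changes by $O(\delta)$ in one step, so $\pi_i(H_{t-1},D_t)\le3/4$. Therefore $\psi(H_{t-1},D_t)\le2\varphi(D_t)$, which proves (a).

For (b), observe that $|\log(1+\theta_{ii})-\delta\xi_i|\le5\delta^2$. Up to time $T_1$, these errors total at most $90\nu\log n$. By Hoeffding's maximal inequality, some partial sum of the terms $\delta\xi_i$ up to that time exceeds $9\sqrt\nu\log n$ in absolute value with probability at most $2n^{-9/4}$. A union bound over $i$ proves (b), except with probability $1/\Theta$.

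For (c), statement (a) and $\varphi(D_0)\le n/2$ give $\psi(F,D_T)\le1/2$. Put $K_t=(A+D_t)^{-1}$. The matrix $K_F$ is obtained from $K_T$ by (14), taking $\theta_{ii}=-1$ on $F$ and letting $\theta_{ii}\to\infty$ elsewhere. By (12), the corresponding matrix $C$ is

$$C_T=(P_T-I_F)^{-1}=-(I+N(F,D_T))\Gamma.$$

Its norm is at most $2$ by Lemma 4.1. The matrices $C_t$ of the earlier steps satisfy the same bound. With $X_t=D_t^{1/2}K_tZ$, formula (4) becomes

$$\Gamma N(F,I)=\big(Z^TP_0Z-I_{F^c}AI_{F^c}\big)-\sum_{t=0}^TX_t^TC_tX_t.$$

The four blocks of the matrix in parentheses are submatrices of $P_0$ or $P_0-I$, so its norm is at most $2$. Consequently,

$$\pm\Gamma N(F,I)\preceq M_0:=2I+2\sum_tX_t^TX_t.$$

It follows that $|a^TN(F,I)d|\le\|\Gamma a\|_{M_0}\|d\|_{M_0}$ for all $a,d$. By (15), $\|X_te_i\|^2\le\beta_{t,i}$. Thus $b$ dominates $N(F,I)$ through $M=M_0+\Gamma M_0\Gamma$.

Finally, $\beta_{t,i}\le k+k'$, with $k,k'$ evaluated at time $t$. This sum is initially $1$, and its expectation grows by a factor of at most $1+O(\delta^3)$ per step. Since $\delta^3T=O(1)$, we obtain $\mathbb Eb_i=O(T)\le L^4$. Markov's inequality completes (c). ∎

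## 5 Implementation by face solves

By a *product with $P(D)$* we mean computing $P(D)w$ with error at most $e^{-L^3}\|w\|$.

### 5.1 Computation of the estimates

Step 1 of Algorithm 4.1 needs $O(\delta^{-2}\log n)$ products with independent standard Gaussian vectors $g$. The quantities

$$g_i(P_tg)_i,\qquad(P_tg)_i^2,\qquad((I-P_t)g)_i^2$$

have means $(P_t)_{ii}$, $\|P_te_i\|^2$ and $\|(I-P_t)e_i\|^2$. By Bernstein's inequality, the exact sample averages approximate the first mean within $\delta/2$ and the other two within a factor of $2$. This holds for all $i$, together with $\|g\|\le n$ for all samples, except with probability $1/n$. We call such a sample *good*.

Take for $\hat p_i$ the first computed average, truncated to $[0,1]$. Substitute the other two in the formula for $\beta_{t,i}$, multiply by $4$ and add $1$ to obtain $\hat\beta_{t,i}$. On every run,

$$|\log(D_{t,i}/D_{0,i})|\le3\delta T=O(\log^2n).\tag{16}$$

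The errors in the products are therefore negligible, and (13) holds for a good sample.

### 5.2 Products when a suitable face is known

**Lemma 5.1.** *If $\|N(F,D)\|_*\le k^2$ for a known $k\ge1$, a product with $P(D)$ costs $O(kL^3)$ face solves on $F$.*

**Proof.** Write $N=N(F,D)$ and solve $(I+N)y=w$. By (12), $(Pw)_i$ equals $w_i-y_i$ on $F$ and $y_i$ elsewhere. By monotonicity, all singular values of $I+N$ are at least $1$, so the error is at most the residual. At most $k$ singular values exceed $1+k$.

Apply CG to the normal equations and use the standard argument for outlying eigenvalues [2]. Take a residual polynomial with one factor $1-s/s_j$ for each squared singular value $s_j>(1+k)^2$. These factors have modulus at most one on $[1,(1+k)^2]$. Multiply them by the Chebyshev polynomial of degree $O(kL^3)$ for that interval, normalized at zero. The relative residual is then at most $e^{-L^3}$. ∎

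Domination implies the kind of bound required here. If $b$ dominates $N$ through $M$, and $a^j,d^j$ are the left and right singular vectors of $N$, then

$$\|N\|_*\le\sum_j\|a^j\|_M\|d^j\|_M\le\operatorname{tr}M\le\|b\|_1.\tag{17}$$

Also, by (3), changing each $D_i$ by a factor between $1/\rho$ and $\rho$ increases $\|N(F,D)\|_*$ by a factor of at most $\rho$.

### 5.3 Products in general

Selecting a face requires products, and cheap products require a face. The recursion below breaks this circle. It relies on the fact that $\psi$ has already decreased by a power of $n$ when the walk reaches time $T_1$.

Given a face $H$ and $\tau\ge1$, let $D^{(\tau)}$ have entries $D_i/\tau$ on $H$ and $\tau D_i$ elsewhere. By (3), $N(H,D^{(\tau)})=N(H,D)/\tau$.

**Lemma 5.2.** *For $\tau\ge1$, $\psi(H,D^{(\tau)})\le\sqrt2\,\psi(H,D)$.*

**Proof.** Let $\tau>1$ and $N=N(H,D)$. Write $e_i=y+v=y'+v'$, where $v=Ny$ and $v'=Ny'/\tau$. By (12), the values of $\pi_i$ at $D$ and $D^{(\tau)}$ are

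$$\pi=y^TNy+\|v\|^2,\qquad\pi'=y'^TNy'/\tau+\|v'\|^2.$$

For $d=y'-y=v-v'$,

$$0\le d^TNd=(\tau-1)\langle v-v',v'\rangle-\|d\|^2.$$

Hence $\|v'\|\le\|v\|$ and $d^TNd\le\tau\|v\|^2/4$. The quadratic form of $N$ is positive semidefinite, so $y'^TNy'\le2y^TNy+2d^TNd$. Therefore $\pi'\le2y^TNy+\frac32\|v\|^2\le2\pi$. ∎

Let $j^*=\lceil1/\nu\rceil+1$. The following procedure has levels $j=0,\dots,j^*$. It always applies Lemma 5.1 with

$$k^2=2\Theta L^4n^{1+100\sqrt\nu}.$$

**Algorithm 5.1 (level $j$).** The input is $D,H,w$, with the promise $\psi(H,D)\le n^{1-j\nu}$.

**Step 1.** Put $F=H$. If $j=j^*$, go to Step 3. Otherwise, let $\tau$ be the least power of two not smaller than $2\Lambda\max_i\max(D_i,1/D_i)$.

**Step 2.** While $\tau>1$, halve $\tau$ and run Algorithm 4.1 from $D_0=D^{(\tau)}$. Compute its products as follows.

- For $t\le T_1$, use Lemma 5.1 with the current face $F$.
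- For $t>T_1$, use level $j+1$ with the scaling $D_t$ and the face $H_{t-1}$.

At the end of each run, replace $F$ by the face returned.

**Step 3.** Compute $P(D)w$ by Lemma 5.1 with the face $F$.

The face selection is one run of Algorithm 4.1 from $D_0=D$, with all products computed at level $0$. At that level, the promise holds for any $H$.

**Theorem 5.1.** *The face selection has property P1.*

**Proof.** We first bound the cost, whatever the random outcomes. If a call has $\max_i|\log D_i|\le R$, then its loop has $O(R+L)$ passes. By (16), its recursive calls have $\max_i|\log D_i|\le2R+O(L^2)$. The depth is bounded in terms of $\nu$, so all these ranges are $O(L^2)$, with a constant depending on $\nu$.

Each run of Algorithm 4.1 requests $L^{O(1)}$ products. Thus there are $L^{O(1)}$ runs, Gaussian samples and applications of Lemma 5.1 in total. Each application uses one face and $n^{1/2+O(\sqrt\nu)}L^{O(1)}$ face solves.

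To prove correctness, consider a modified computation in which any estimate violating (13) is replaced by its exact value. Theorem 4.1 applies to each run of this computation, conditionally on the past. Apply it with the prescribed $z$ in the outermost run, and with $z=1$ in all other runs. Except with probability $L^{O(1)}/\Theta$, all samples are good and (a)–(c) hold in every run. We show, in order of execution, that on this event all promises hold, all products are accurate and no estimate is replaced.

At level $j^*$, the promise gives $\psi(H,D)\le1/2$. Lemma 4.1 then yields $\|N(H,D)\|_*\le n$, which justifies Step 3.

At a level $j<j^*$, the loop maintains

$$\|N(F,D^{(\tau)})\|_*\le\Theta L^4n.\tag{18}$$

Initially this holds because $\|N(H,D^{(\tau)})\|\le1$. Halving $\tau$ at most doubles the left side. By (b), Lemma 5.1 therefore applies for $t\le T_1$. For $t>T_1$, statement (a) and Lemma 5.2 give

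$$\psi(H_{t-1},D_t)\le2\Theta n^{-2\nu}\cdot\sqrt2\,n^{1-j\nu}\le n^{1-(j+1)\nu},$$

which is the promise at the next level. At the end of the run, (c) and (17) restore (18). When $\tau=1$, (18) justifies Step 3.

Accurate products and good samples give (13), so the actual and modified computations coincide. Statement (c) for the outermost run is the assertion of P1. ∎

## 6 Conclusions

For strictly convex bound constrained quadratics with polynomially bounded conditioning, data and inverse accuracy, $n^{1/2+\gamma}$ face solves suffice for every fixed $\gamma>0$, up to polylogarithmic factors. The square-root dependence associated with interior-point methods is thus almost attained with the linear algebra of active set methods. The algorithm needs only polylogarithmically many faces, each exploited by a long sequence of secant or CG iterations.

The result concerns the number of solves. The constants are large, the iterates are not kept feasible, and no practical efficiency is claimed. We have not proved a matching lower bound. It remains open whether the factor $n^\gamma$ can be removed, whether the exponent $1/2$ can be lowered, and whether a feasible descent method can achieve the same count.
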